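# Matroid Intersection at Low Rank with Õ(nk^{1/3}) + poly(k) Independence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum cardinality matroid intersection in the independence oracle model, with $n$ elements and optimum value $k$. Adaptive sparsification (Quanrud, ICALP 2024) finds a $(1-\epsilon)$-approximation with $O(n\log(n)/\epsilon)+\tilde O(k^{3/2}/\epsilon^3)$ queries. We give a Las Vegas algorithm that finds an exact optimum and an optimal dual solution with $\tilde O(nk^{1/3})+k^{O(1)}$ queries in expectation. When $k\le n^c$ for a small absolute constant $c>0$, the first term dominates. In that regime we improve the best known exact bound, $\tilde O(nk^{3/4})$, and we improve the approximate bound $\tilde O(n/\epsilon)$ by a polynomial factor in $k$ whenever $\epsilon\le k^{-1/3-\Omega(1)}$. We also find a single augmenting path deterministically with $O(n\log^2k+k^2\log k)$ queries. All of our bounds count oracle queries only.

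## 1 Introduction

Sparsification speeds up matroid intersection when the ground set is much larger than the solution. One solves a sequence of small instances and checks every element against each of their dual solutions. This paper shows how to skip most of those checks when high accuracy is required.

A *matroid* $\mathcal M=(\mathcal N,\mathcal I)$ is a nonempty, subset-closed family $\mathcal I$ of *independent* subsets of $\mathcal N$, in which any independent set can be extended by an element of any larger one. The *rank* $r(S)$ is the size of a largest independent subset of $S$. The *span* of $S$ consists of the elements whose addition does not raise its rank. A *flat* is a set equal to its span.

**Matroid intersection.** We are given matroids $\mathcal M_1,\mathcal M_2$ on a set $\mathcal N$ of $n$ elements, with rank functions $r_1,r_2$, and we seek a largest common independent set. Let $\mathrm{OPT}(X)$ be the optimum within $X\subseteq\mathcal N$, and let $k=\mathrm{OPT}(\mathcal N)$. A *query* asks whether a given set is independent in one of the matroids.

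A *pair* $(A,B)$ consists of a flat $A$ of $\mathcal M_1$ and a flat $B$ of $\mathcal M_2$. It *covers* $X$ if $X\subseteq A\cup B$, and its *cost* is $r_1(A)+r_2(B)$. Edmonds [10] proved that $\mathrm{OPT}(X)$ is the least cost of a pair covering $X$. A *$(1+\epsilon)$-dual solution* is a nonnegative combination of flats of the two matroids that covers every element at least once and has total rank at most $(1+\epsilon)k$.

Cunningham [9] solved the problem with $O(nk^{3/2})$ queries, and [6, 16] reduced this to $O(nk\log k)$. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [3] found one augmenting path with $\tilde O(n\sqrt k)$ queries, or $\tilde O(nk^{2/3})$ deterministically. Building on this, Blikstad [2] obtained a randomized exact bound of $\tilde O(nk^{3/4})$, which remains the best published (see [11]). Here $\tilde O$ hides factors polylogarithmic in $n$.

**Approximation algorithms.** The closest earlier work is by Quanrud [17], who adapted a matching algorithm of Assadi [1]. His main theorem gives a $(1-\epsilon)$-approximation and a $(1+\epsilon)$-dual solution with $O(n\log(n)/\epsilon)+\tilde O(k^{3/2}/\epsilon^3)$ queries. Blikstad and Tu [4] obtained a $(1-\epsilon)$-approximation with $O(n\log(n)/\epsilon+k\log^3(n)/\epsilon^5)$ queries. Huang and Kobayashi [13] gave a deterministic algorithm with $O(n\log(k)/\epsilon^2)$ queries, and Terao [20] extended it to weights with $O(n\log^2(n)/\epsilon^2)$ queries. All of these bounds are $\Omega(n/\epsilon)$, however small $k$ is compared to $n$.

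### 1.1 Results

We assume $k\ge1$ and take logarithms to be at least $1$. We first extract a small set of elements that retains nearly the whole optimum.

**Lemma 1.** *A randomized algorithm computes a set $X$ of $(k\log n)^{O(1)}$ elements with $\mathbb E[k-\mathrm{OPT}(X)]=O(k^{1/3}\log^2k)$. It makes $O(nk^{1/3}\log n\log^5k)+k^{O(1)}$ queries in expectation.*

The remaining gap is closed by augmenting paths. Their cost is the bottleneck that [4, 17] single out for exact algorithms. The next bound is nearly linear for $k\le\sqrt n$, and it improves on [3] for $k\le n^{2/3-\Omega(1)}$.

**Lemma 2.** *Given a common independent set $I$, a deterministic algorithm making $O(n\log^2k+k^2\log k)$ queries finds either a common independent set of size $|I|+1$ or a pair of cost $|I|$ covering $\mathcal N$.*

Together these give the main theorem.

**Theorem 3.** *A Las Vegas algorithm computes a maximum common independent set, and a pair of cost $k$ covering $\mathcal N$, with*
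$$O(nk^{1/3}\log n\log^5k)+k^{O(1)}$$
*independence queries in expectation.*

**Corollary 4.** *For every $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximation and a $(1+\epsilon)$-dual solution can be computed with high probability with*
$$O\big(n\cdot\min\{1/\epsilon,\ k^{1/3}\log^2n\log^5k\}\big)+k^{O(1)}$$
*independence queries.*

The first branch of the minimum is only a retuning of the algorithm of [17]. The second is Theorem 3. For example, at $\epsilon=k^{-1/2}$ the leading term falls from $\tilde O(n\sqrt k)$ to $\tilde O(nk^{1/3})$, and it does not grow as $\epsilon\to0$.

The exponent in $k^{O(1)}$ is a large absolute constant that we have not optimized. Theorem 3 and Corollary 4 therefore improve on earlier work when $k\le n^c$ for a small constant $c>0$. We treat only the unweighted problem. We count only queries; the other work is a polynomial number of real arithmetic operations.

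### 1.2 High-level overview of the algorithms and techniques

The algorithm of [17] runs in rounds. Each round computes a pair $(A,B)$ that covers a sample, and then tests all $n$ elements to find those it misses. After $t$ rounds the optimum is known to within $\tilde O(k/t)$. We run about $k^{2/3}$ rounds but spend only $\tilde O(k^{1/3})$ queries per element in total. We skip tests in two ways.

**Counters.** An element in $A\cap B$ is covered twice, so it can afford to be missed in another round. We track this credit with a Morris counter [15] and test the element with probability inverse to its counter. We also reward pairs for covering frequently tested elements twice. Duality then supplies a vector $u$ that dominates the scaled test probabilities on a sample. Until the objective has risen by $s$, the flats of all later pairs nearly minimize $r_i-u$, up to an error of $O(s)$.

**Screens.** Suppose a class $W$ of sampled elements is almost disjoint from $B$. Then $W$ lies almost entirely in $A$, and a small enlargement of $A$ contains most of the $\mathcal M_1$-span of $W$. Elements known to be in that part of the span need no test. We therefore want classes, chosen before $B$ is known, that contain most of the mass outside $B$ and very little of $B$.

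For a matroid on $V$ and a vector $u$, define the *excess* of $B\subseteq V$ as
$$\operatorname{exc}(B)=r(B)-u(B)-\min_{S\subseteq V}\big(r(S)-u(S)\big).$$

**Lemma 5.** *Let $\mathcal M$ be a loopless matroid on $V$ of rank at most $K$, where $K\ge2$. Let $u:V\to\mathbb R_{>0}$ satisfy $u(V)\le3K$. With $(|V|+K)^{O(1)}$ queries one can sample a sequence of $O(\log K)$ ordered partitions of $V$. Each refines the previous one, and every union of initial classes is a flat.*

*Given $B\subseteq V$, one can then compute a family $\mathcal W_B$ of at most $K$ disjoint classes from these partitions, deterministically and with polynomially many queries. For each fixed $B$,*
$$\mathbb E\sum_{W\in\mathcal W_B}\sqrt{u(W\cap B)}\le O(\log K)\operatorname{exc}(B),\tag{1}$$
$$\mathbb E\;u\Big(V\setminus\big(B\cup\textstyle\bigcup\mathcal W_B\big)\Big)\le O(\sqrt K\log K)\operatorname{exc}(B)+1.\tag{2}$$

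The partitions come from a random walk that splits a class whenever a constraint becomes tight. This idea goes back to randomized pipage rounding [7] and the edge walk of Lovett and Meka [14]. Our walk never removes more than half the mass of any element. The square root in (1) comes from the size of random fluctuations, which also drives the bounds of [5, 19].

A parameter $T$ controls how far we enlarge the flats. Up to logarithmic factors, we add rank $Ts$ and leave an $s/T$ fraction of the elements to be tested. Round $t$ can afford added rank $k/t$, so we take $s=k/(Tt)$. The screens are then rebuilt $\tilde O(T)$ times, and the tests cost $\tilde O(k/T^2)$ queries per element. These balance at $T=k^{1/3}$.

Figure 1 gives the algorithm. Its subroutines are defined in Section 2.

> **Figure 1. The algorithm of Lemma 1.**
>
> Parameters: $K\in[k,2k]$, $T=K^{1/3}$, $L=\lfloor T^2\rfloor$, $s_t=T^2/t$, $\Lambda=K\lceil\log_2(3n)\rceil$.
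>
> 1. Let $X=Y$ be a $1/(L^2\Lambda)$-net for the uniform weights (Lemma 6(a)). Elements outside $Y$ are *active*. Set every counter $c_e=1$.
> 2. For $t=1,\dots,L$:
>    - **A.** Let $w_t(e)=K/(nc_e)$ if $e$ is active, and $0$ otherwise. Draw $\hat w_t$ by Lemma 6(b). Add the drawn elements to $X$ and $Y$.
>    - **B.** Apply Lemma 8 with $\hat w_t$. It enlarges $X$ and returns a pair $(A_t,B_t)$ of value $\Gamma_t$.
>    - **C.** If $t=1$ or $\Gamma_t>\Gamma_{t_0}+s_t$, start a new *phase*. Set $t_0=t$ and build a pool of screens for the current $X$ and $\hat w_t$ (Lemma 9). Each active element picks $O(\log n)$ screens from the pool, independently and uniformly, and computes its fingerprints.
>    - **D.** An active element is *excused* if at least half of its screens vouch for it with respect to $(A_t,B_t)$. Test every other active element $e$ with probability $1/c_e$. If the test finds $e\in A_t\cap B_t$, double $c_e$. If it finds $e\notin A_t\cup B_t$, add $e$ to $Y$.
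> 3. Return $X$.

**Conclusion.** At low rank, the number of queries per element can be polynomially smaller than the number of rounds. We do not know whether $k^{1/3}$ can be replaced by a polylogarithmic factor, or whether the method extends to weights.

**Organization.** Section 2 proves Lemma 1, Theorem 3 and Corollary 4, assuming Lemmas 2 and 5. Section 3 proves Lemma 2, and Section 4 proves Lemma 5.

## 2 Matroid intersection

With $O(n)$ queries we delete all loops and compute a maximal common independent set. Let $K$ be twice its size, so $k\le K\le2k$. For the proof of Lemma 1 we truncate both matroids to rank at most $K$. This preserves the common independent sets.

Each matroid now has at most $(n+1)^K$ flats. We store a flat by a basis, so testing membership takes one query.

Call a set *small* if its size is $(K\log n)^{O(1)}$, and a computation *cheap* if it makes that many queries. Note that $(K\log n)^{O(1)}=O(n)+k^{O(1)}$. "With high probability" means with probability at least $1-n^{-c}$ for a constant $c$ of our choice. Failures therefore contribute negligibly to the expectation of any polynomially bounded quantity.

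We use submodular function minimization, principal partitions and polymatroid intersection. All three take polynomially many function evaluations [12, 18].

### 2.1 Sampling and the sparse subproblem

A *$\delta$-net* for weights $v\ge0$ is a set such that every pair covering it covers all but a $\delta$ fraction of the weight.

Call a set *simple* if it equals $A\cap B\cap U$ or $\mathcal N\setminus((A\cap B)\cup U)$. Here $(A,B)$ is a pair, and $U$ is a union of at most $2K$ sets of the form $(F\setminus F')\cap F''$, with $F,F',F''$ flats of either matroid. In particular, $A\cap B$ is simple.

**Lemma 6.**

*(a) With high probability, $O(K\log(n)/\delta)$ independent draws in proportion to $v$ form a $\delta$-net.*

*(b) Let $0\le w(e)\le K/n$ for all $e$. Make $\zeta=O(K^4\log n)$ uniform draws from $\mathcal N$, and let each draw of $e$ add $nw(e)/\zeta$ to $\hat w(e)$. Then $\hat w(\mathcal N)\le K$. With high probability, $|w(D)-\hat w(D)|\le1$ for every simple set $D$.*

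*Proof.* Part (a) is the union bound of [17]. There are at most $(n+1)^{2K}$ pairs, and a pair that misses more than a $\delta$ fraction covers $m$ draws with probability at most $(1-\delta)^m$. For (b), there are $\exp(O(K^2\log n))$ simple sets. By Hoeffding's inequality, each fails with probability at most $2\exp(-2\zeta/K^2)$. ∎

Let $X$ be small, and let $\hat w\ge0$ be supported on $X$ with $\hat w(X)\le K$. Define the *value* of a pair by
$$f(A,B)=r_1(A)+r_2(B)-\hat w(A\cap B).$$
Let $\Gamma$ be the least value of a pair covering $X$. Edmonds' theorem gives $\Gamma\le\mathrm{OPT}(X)$.

**Lemma 7.** *One can cheaply compute a pair attaining $\Gamma$, and a vector $u\ge\hat w$ on $X$ with $u(X)\le3K$, with the following property. Let $V$ be the support of $u$, and let $\operatorname{exc}_i$ be the excess in $\mathcal M_i|V$. Every pair covering $X$ satisfies*
$$\operatorname{exc}_1(A\cap V)+\operatorname{exc}_2(B\cap V)\le f(A,B)-\Gamma.$$

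*Proof.* For $i=1,2$ and $S\subseteq X$, let
$$\mu_i=\min_{S'\subseteq X}\big(r_i(S')-\hat w(S')\big),\qquad \rho_i(S)=\min_{S\subseteq S'\subseteq X}\big(r_i(S')-\hat w(S')\big)-\mu_i.$$
Each $\rho_i$ is monotone, submodular and zero on $\emptyset$.

The minimum $\Gamma$ may be taken over subsets $S_1,S_2\subseteq X$ whose union is $X$, since neither intersecting with $X$ nor taking spans increases $f$. For such subsets, $\hat w(S_1\cap S_2)=\hat w(S_1)+\hat w(S_2)-\hat w(X)$. Hence
$$\Gamma=\min_{S\subseteq X}\big(\rho_1(S)+\rho_2(X\setminus S)\big)+\mu_1+\mu_2+\hat w(X).$$
Submodular minimization yields an optimal pair.

By the polymatroid intersection theorem [10], there is $y\ge0$ with $y(S)\le\rho_i(S)$ for all $S$ and $i$, such that $y(X)$ equals the displayed minimum. Put $u=\hat w+y$. Then $\min_S(r_i(S)-u(S))=\mu_i$, and this minimum is attained inside $V$. Also $\Gamma=\mu_1+\mu_2+u(X)$.

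Since $\mu_i\le K-u(X)$ and $\Gamma\ge-K$, we get $u(X)\le3K$. Finally, a pair covering $X$ has
$$f(A,B)\ge r_1(A)+r_2(B)-u(A\cap B)=\big(r_1(A)-u(A)\big)+\big(r_2(B)-u(B)\big)+u(X).$$
Subtracting $\Gamma$ gives the claim. ∎

The set $Y$ in Figure 1 holds the elements that were sampled or found uncovered. It need not be small, so we handle it by the reweighting method of [8, 1, 17].

**Lemma 8.** *Given $Y\supseteq X$, one can add $O(\Lambda^2K\log n)$ elements of $Y$ to $X$ and return a pair attaining $\Gamma$ for the enlarged $X$. Each $e\in Y$ is uncovered with probability at most $2/K$. This takes $2\Lambda|Y|$ queries and a cheap computation.*

*Proof.* Give each element of $Y$ weight $1$. In each of $\Lambda$ iterations, add a $1/\Lambda$-net to $X$, compute an optimal pair, and double the weights of the elements it misses. With high probability the total weight stays below $(1+1/\Lambda)^\Lambda n\le3n$. Each element is then missed in at most $\log_2(3n)\le\Lambda/K$ iterations. Return the pair and the set $X$ from a uniformly random iteration. ∎

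### 2.2 Screening

Fix $X,\hat w,u,V$ as in Lemma 7. A *screen* is built as follows.

Sample the partitions of Lemma 5 for $\mathcal M_2|V$ and $u$. If $W$ is a class and $P$ is the union of the classes before it, the *cell* of $W$ is $\operatorname{span}_2(P\cup W)\setminus\operatorname{span}_2(P)$. The cell meets $V$ exactly in $W$.

For $\theta\ge0$, let $S_\theta$ be the largest maximizer of $u(S)-\theta r_1(S)$ over $S\subseteq W$. Put $F_W(\theta)=\operatorname{span}_1(S_\theta)$. As $\theta$ varies, these flats form a chain of at most $K+1$ members, given by the principal partition of $W$. For every flat $A$ of $\mathcal M_1$,
$$u(W\setminus F_W(\theta))\le\theta K,\qquad \theta\big(r_1(A\cup F_W(\theta))-r_1(A)\big)\le u(W\setminus A).\tag{3}$$
The first inequality follows by comparing $S_\theta$ with $W$. The second follows by comparing $S_\theta$ with $S_\theta\cap A$ and using submodularity.

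The screen also contains the same construction with the two matroids exchanged. Building a screen is cheap.

The *fingerprint* of $e\in\mathcal N$ records, for each partition, which cell contains $e$ (if any) and which flats in the chain of that class contain $e$. It takes two binary searches per partition, so $O(\log^2K)$ queries in all.

Let $(A,B)$ cover $X$, and write $\mathcal W_B$ for $\mathcal W_{B\cap V}$. For $W\in\mathcal W_B$, put $\theta_W=\sqrt{u(W\cap B)}/T$. Call $W$ *usable* if $\theta_W\le1$. The screen *vouches* for $e$ if $e$ lies both in the cell of a usable class $W$ and in $F_W(\theta_W)$, or if the symmetric condition holds for $\mathcal W_A$. After one cheap computation, this can be read from the fingerprint of $e$ without queries.

**Lemma 9.** *Let $w$ and $\hat w$ satisfy the conclusion of Lemma 6(b). Build a pool of $O(K^3\log n)$ independent screens. With high probability the following holds for every $s\ge1$ and every pair $(A,B)$ covering $X$ with $f(A,B)\le\Gamma+3s$. Let $p(e)$ be the fraction of the pool that vouches for $e$.*

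*(i) Some pair $(A^*,B^*)$ with $A^*\supseteq A$ and $B^*\supseteq B$ covers every $e$ with $p(e)\ge1/3$, and costs at most $r_1(A)+r_2(B)+O(Ts\log K)$.*

*(ii) $w(\{e\in A\cap B:p(e)\ge1/3\})=O(Ts\log K)$.*

*(iii) $w(\{e\notin A\cap B:p(e)\le2/3\})=O(T^2s\log K)$.*

*Proof.* Fix the pair and consider one random screen. By Lemma 7, both excesses are at most $3s$. Let $U$ be the set of elements vouched for. Let $A^+$ be the span of $A$ together with the flats $F_W(\theta_W)$ of the usable classes, and define $B^+$ symmetrically. Then $U\subseteq A^+\cup B^+$. We bound three quantities.

First, $W\setminus A\subseteq W\cap B$ because the pair covers $V$. By (3), the class $W$ raises the rank of $A$ by at most $T\sqrt{u(W\cap B)}$. This also holds when $\theta_W=0$, since then $W\subseteq A$. By (1) and symmetry, the expected increase in cost from $(A,B)$ to $(A^+,B^+)$ is $O(Ts\log K)$.

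Second, a usable class satisfies $u(W\cap B)\le T\sqrt{u(W\cap B)}$. By (1) and symmetry, $\mathbb E\,u(A\cap B\cap U)=O(Ts\log K)$.

Third, a class $W\in\mathcal W_B$ has mass at most $3K\theta_W$ outside $U$. For usable classes this follows from (3), and for the others from $u(V)\le3K$. By (1), (2) and $\sqrt K\le K/T=T^2$, the expected mass of $V\setminus(B\cup U)$ is $O(T^2s\log K)$. The same holds for $V\setminus(A\cup U)$, and hence for $V\setminus((A\cap B)\cup U)$.

The sets in the last two bounds are traces on $V$ of simple sets. On a simple set, $w\le\hat w+1\le u+1$. So these bounds also hold for $w$ on all of $\mathcal N$.

The increase in cost and the two $w$-masses all lie in $[0,2K]$. By Hoeffding's inequality and a union bound over pairs, with high probability their pool averages exceed their expectations by at most $1$, for all pairs at once. Parts (ii) and (iii) follow by Markov's inequality.

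For (i), let $A^*$ be the span of the elements that lie in at least a sixth of the flats $A^+$. Define $B^*$ likewise. These flats cover every $e$ with $p(e)\ge1/3$. Choose a set $H$ of such elements that extends a basis of $A$ to a basis of $A^*$. Every screen has $|H\cap A^+|\le r_1(A^+)-r_1(A)$. Averaging over the pool gives $|H|=O(Ts\log K)$, and the same argument applies to $B^*$. ∎

### 2.3 Analysis of the rounds: proof of Lemma 1

Let $X_t$ be the set $X$ after Step B of round $t$, and let $f_t$ be the value function for $\hat w_t$. The sets $X_t$ are increasing and small. The weights $w_t$ are nonincreasing.

For $t\le t'$, the pair of round $t'$ covers $X_t$. By Lemma 6(b), with high probability,
$$\Gamma_t\le f_t(A_{t'},B_{t'})\le f_{t'}(A_{t'},B_{t'})+2=\Gamma_{t'}+2.\tag{4}$$
Since $s_t\ge1$, Step C ensures $f_{t_0}(A_t,B_t)\le\Gamma_{t_0}+3s_t$ in every round. So Lemma 9 applies to $(A_t,B_t)$ and the current pool with $s=s_t$. Parts (ii) and (iii) hold for $w_{t_0}$, and hence for $w_t$.

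Let $p_t$ and $(A_t^*,B_t^*)$ be as in Lemma 9. On the event that it fails, set $(A_t^*,B_t^*)=(A_t,B_t)$.

**Claim 10.** *With high probability, in every round, each excused element has $p_t(e)\ge1/3$, and each other element active in Step D has $p_t(e)\le2/3$.*

*Proof.* Fix $e$ and make all random choices in advance. This includes the pool positions that $e$ would pick in each round. Compare the actual run with a run in which $e$ is never tested.

While $e$ is active, its counter and fingerprints affect only its own tests. Indeed, the draws in Step A are uniform, and $\hat w_t$ involves only the counters of drawn elements, which stop being active. So the two runs have the same pool and pair in every round in which $e$ is active in Step D.

In the second run, the pools and pairs are independent of the positions picked by $e$. Apply Hoeffding's inequality there, and take a union bound over elements and rounds. ∎

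A counter grows by at most $1$ in expectation per round, so $\mathbb E\,c_e\le L+1$. By concavity, the expected number of doublings of $c_e$ is at most $\log_2(L+1)$. Let $D_t$ be the set of elements of $A_t\cap B_t$ that are active and not excused in Step D. The counter of such an element doubles with probability $1/c_e$. Therefore
$$\sum_{t\le L}\mathbb E\,w_t(D_t)\le K\log_2(L+1).\tag{5}$$

**Claim 11.** *For every $\ell\le L$, $\ \mathbb E[k-\Gamma_\ell]=O(K\log^2(K)/\ell)$.*

*Proof.* Put $g_t(e)=\mathbf 1[e\in A_t^*]+\mathbf 1[e\in B_t^*]-1$. Give $e$ the potential $c_e$ while it is active, and $0$ afterwards. Step A cannot increase this potential. After Step A there are three cases.

- If $e\in Y$, its potential is unchanged, and $\mathbb E\,g_t(e)\ge-2/K$ by Lemma 8.
- If $e$ is excused, its potential is unchanged. With high probability $g_t(e)\ge0$, by Claim 10 and Lemma 9(i).
- Otherwise, the expected change in its potential is $\mathbf 1[e\in A_t]+\mathbf 1[e\in B_t]-1\le g_t(e)$.

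The potential starts at most $1$ and stays nonnegative. Since $\ell\le K$, we get $\sum_{t\le\ell}\mathbb E\,g_t(e)\ge-4$.

Let $I^*$ be a fixed optimum. The cost of $(A_t^*,B_t^*)$ is at least $|I^*\cap A_t^*|+|I^*\cap B_t^*|=k+\sum_{e\in I^*}g_t(e)$. So the first $\ell$ of these pairs have total expected cost at least $\ell k-4k$.

For an upper bound, use Lemma 9(i), inequality (4) and $Ts_t=K/t$. With high probability the cost in round $t$ is at most
$$\Gamma_\ell+3+w_t(A_t\cap B_t)+O(K\log(K)/t).$$
We split $w_t(A_t\cap B_t)$ into three parts and sum over the rounds.

- Elements drawn in Step A contribute at most $K$, since each has weight zero afterwards.
- The sets $D_t$ contribute $O(K\log K)$ in expectation, by (5).
- Excused elements contribute $O(K\log(K)/t)$ in round $t$, by Lemma 9(ii).

Hence $\ell k-4k\le\ell(\mathbb E\,\Gamma_\ell+3)+O(K\log^2K)$. ∎

Since $\mathrm{OPT}(X_L)\ge\Gamma_L$, taking $\ell=L$ gives $\mathbb E[k-\mathrm{OPT}(X_L)]=O(T\log^2K)$. It remains to count the queries that are not part of cheap computations.

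*Fingerprints.* Consider the phases that start in rounds $[\ell,2\ell)$. By (4), the first starts at a value of at least $\Gamma_\ell-2$. Each later one starts at least $s_\ell/2$ higher than its predecessor, and no value exceeds $k$. So there are at most $1+2(k-\Gamma_\ell+2)/s_\ell$ of them. By Claim 11 this is $O(T\log^2K)$ in expectation.

Summing over powers of two gives $O(T\log^3K)$ phases in expectation. Each costs $O(n\log n\log^2K)$ queries.

*Tests.* An active element that is not excused is tested with probability $(n/K)w_t(e)$. By (5), the sets $D_t$ cause $O(n\log K)$ tests in expectation. By Claim 10 and Lemma 9(iii), the other elements cause
$$\sum_{t\le L}\frac nK\cdot O(T^2s_t\log K)=O(nT\log^2K)$$
tests in expectation.

*Scanning $Y$.* Every pair $(A_t,B_t)$ covers the initial net, so with high probability it misses at most $n/(L^2\Lambda)$ elements. Apart from a small set of sampled elements, $Y$ therefore has at most $n/(L\Lambda)$ members. The $L$ calls to Lemma 8 cost $O(n)$ queries and a cheap amount more.

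The expected total is $O(nT\log n\log^5K)+(K\log n)^{O(1)}$. This proves Lemma 1. ∎

### 2.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Compute $X$ by Lemma 1, and cheaply solve the instance restricted to $X$. Then apply Lemma 2 in the original matroids until it returns a pair. The output is always optimal. The expected number of calls to Lemma 2 is $O(k^{1/3}\log^2k)$, so their cost is within the stated bound. ∎

*Proof of Corollary 4.* For the second branch, run Theorem 3 and restart whenever it exceeds twice its expected bound. With high probability $O(\log n)$ attempts suffice.

Now suppose $1/\epsilon$ is the smaller branch, and assume $n\ge8$. We use the original matroids. Lemma 6(a) still applies to pairs of flats of rank at most $K$.

Start with unit weights and perform $\ell=\lceil2+2/\epsilon\rceil$ iterations. In each, draw a $1/(\ell\sqrt n)$-net. Solve the instance on the net by [6], and obtain an optimal pair from Lemma 2. Multiply the weight of every element missed by that pair by $\sqrt n$.

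With high probability the total weight stays below $(1+1/\ell)^\ell n<n^{3/2}$, so each element is missed at most twice. Giving each flat of each pair the coefficient $1/(\ell-2)$ then covers every element at least once. The total rank is at most $1+\epsilon$ times the size of the best solution found, which certifies both approximations. The number of queries is $O(n\ell)+\sqrt n\,(k\log n)^{O(1)}=O(n/\epsilon)+k^{O(1)}$. ∎

## 3 Augmenting paths: proof of Lemma 2

The search uses a halving argument modeled on Yannakakis's protocol for clique versus independent set [21].

For $e\notin I$, let $\mathrm{In}(e)=\{\mathsf s\}$ if $I+e$ is independent in $\mathcal M_1$. Otherwise let $\mathrm{In}(e)$ be the part of $I$ in the $\mathcal M_1$-circuit of $I+e$. Define $\mathrm{Out}(e)$ in the same way from $\mathcal M_2$ and a sink $\mathsf t$.

Let $G$ be the digraph on $I\cup\{\mathsf s,\mathsf t\}$ whose arcs are the union of the sets $\mathrm{In}(e)\times\mathrm{Out}(e)$. A shortest $\mathsf s$–$\mathsf t$ path in $G$, with a witness $e$ for each arc, gives a shortest path in the usual exchange graph. Augmenting along it enlarges $I$ [18].

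If $\mathsf t$ is unreachable, let $R$ be the set reachable from $\mathsf s$. Every $e\notin I$ has $\mathrm{In}(e)\cap R=\emptyset$ or $\mathrm{Out}(e)\subseteq R$. So $(\operatorname{span}_1(I\setminus R),\operatorname{span}_2(I\cap R))$ covers $\mathcal N$ at cost $|I|$.

It therefore suffices to run breadth-first search in $G$. With $O(\log k)$ queries, binary search finds a member of $\mathrm{In}(e)$ or $\mathrm{Out}(e)$ in a given vertex set, or shows that there is none [6, 16].

We maintain a subgraph $H$ of known arcs with witnesses. Write $N(a)$ for the out-neighbors of $a$ in $H$. Let $R_i$ be the set of vertices within distance $i$ of $\mathsf s$ in $G$. While computing $R_{i+1}$, let $R^+=R_i\cup N(R_i)$. This set only grows during the search.

Each element $e$ keeps a set $U_e$ with $\mathrm{Out}(e)\subseteq U_e\cup R^+$. Initially $U_e$ contains all vertices and $e$ is awake. An awake element repeats these steps.

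1. Remove $R^+$ from $U_e$. If $U_e$ is empty, $e$ is finished.
2. Let $D_e=\{a:|N(a)\cap U_e|\ge|U_e|/2\}$. This set is disjoint from $R_i$. If $\mathrm{In}(e)\subseteq D_e$, then $e$ sleeps until some later set $R_j$ meets this $D_e$.
3. Otherwise, find $a\in\mathrm{In}(e)\setminus D_e$. If there is $b\in\mathrm{Out}(e)\setminus N(a)$, add $(a,b)$ to $H$ with witness $e$. If there is none, replace $U_e$ by $U_e\cap N(a)$.

Suppose no element is awake. Every $e$ with $\mathrm{In}(e)\cap R_i\ne\emptyset$ is then finished, so $\mathrm{Out}(e)\subseteq R^+$. Thus $R_{i+1}=R^+$, and each new vertex has a known arc from $R_i$.

Step 3 either adds an arc or at least halves $U_e$. When $e$ wakes, some $a\in D_e$ has $N(a)\subseteq R^+$, so Step 1 removes at least half of $U_e$. Hence each element performs $O(\log k)$ iterations that add no arc. At most $(k+2)^2$ iterations add an arc. Each iteration costs $O(\log k)$ queries, which proves the lemma. ∎

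## 4 Random walk analysis: proof of Lemma 5

### 4.1 The walk

We maintain a positive vector $x$ on $V$ and an ordered partition of $V$. For a class $W$ preceded by the union $P$, and for $S\subseteq W$, define
$$r_W(S)=r(P\cup S)-r(P),\qquad m_W=r_W(W),\qquad \lambda_W=x(W)/m_W.$$
We call $\lambda_W$ the *density*. We keep every class *balanced*, meaning that $m_W\ge1$ and $x(S)\le\lambda_Wr_W(S)$ for all $S\subseteq W$. Since $x>0$, each minor $r_W$ is loopless. So unions of initial classes are flats, and there are at most $K$ classes.

If a nonempty proper subset $S$ of $W$ attains equality, we may *split* $W$ into $S$ followed by $W\setminus S$. Both parts are balanced and have density $\lambda_W$.

Fix $B\subseteq V$ for the analysis. The walk does not depend on it. Define the *slack* and the *minority* of a class by
$$\sigma_W=\lambda_Wr_W(W\cap B)-x(W\cap B)\ge0,\qquad \nu_W=\min\{x(W\cap B),\,x(W\setminus B)\}.$$
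A split does not increase the total slack, by submodularity. It does not increase the total minority either.

**Initialization.** Start from the principal partition of $u$: repeatedly choose a nonempty set maximizing $u(S)/r(S)$ and contract it. The classes are balanced for $u$, with nonincreasing densities $d_W$.

Obtain $x^0\ge u$ by scaling each class with $d_W<1$ up to density $1$. Then $x^0(V)\le4K$. The classes with $d_W>1$ form a prefix, so $\min_S(r(S)-u(S))\le-\sum_W(d_W-1)^+m_W$. Submodularity also gives $r(B)\ge\sum_Wr_W(W\cap B)$. Therefore
$$\operatorname{exc}(B)\ge\sum_W\Big(r_W(W\cap B)-u(W\cap B)+(d_W-1)^+m_W\Big)\ge\sum_W\sigma_W.\tag{6}$$

**Stages.** Set
$$J=\lceil10\ln(48K^2)\rceil,\qquad \gamma=\frac1{32J},\qquad \tau=\frac{\gamma}{4000}.$$
We run $J$ stages. We output the initial partition and the partition after each stage, and call these $J+1$ moments *checkpoints*. We store $x$ at each checkpoint.

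Let $\bar x$ be the vector at the start of a stage. For each $e$, cut the mass $\gamma\bar x(e)$ into as few *pieces* of positive size at most $\tau/2$ as possible. Each piece has a *height*, initially equal to its size. Throughout the stage, $x(e)$ is $(1-\gamma)\bar x(e)$ plus the heights of its pieces.

Process the pieces one at a time. While the height $h$ of the current piece is in $(0,\tau)$, repeat the following.

1. Split classes until no split is possible.
2. Let $[h^-,h^+]\subseteq[0,\tau]$ be the interval of heights that keep the partition balanced. By Step 1, $h^-<h<h^+$. *Move* to a random endpoint, with the probabilities that make the expected height $h$.

Every move either finishes its piece or enables a split. There are at most $K$ splits in total. A stage raises $x(V)$ by at most $\tau|V|+2\gamma\bar x(V)$, so there are polynomially many pieces.

Splitting sets are found by submodular minimization. The constraints on $h$ are linear, with at most $2(K+1)$ distinct slopes. Newton's method therefore finds $h^\pm$ with $O(K)$ minimizations. The whole walk makes polynomially many queries.

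The vector $x$ is a martingale, and always $x\ge(1-\gamma)^Jx^0\ge u/2$. For a fixed partition, slack is linear in $x$ and minority is concave in $x$. So the total slack and the total minority of the descendants of any class are nonnegative supermartingales. The number of steps is bounded, so optional stopping applies throughout.

**Lemma 12.** *Every density is at least $1/2$ at all times.*

*Proof.* Follow the class of a fixed element, with density $\lambda$ and rank $m$. Splits preserve $\lambda$ and cannot increase $m$. A move of size $\xi$ inside this class changes $\lambda$ by $\xi/m$.

Consider a piece of size $a$ that starts in this class when its rank is $m_0$. Let its heights be $h_0=a,h_1,\dots,h_j$ while it remains in the class. Let $m_i$ be the rank during move $i$. Summation by parts gives
$$\sum_{i=1}^j\frac{h_i-h_{i-1}}{m_i}\ \ge\ -\frac a{m_0}-\tau\Big(\frac1{m_j}-\frac1{m_0}\Big).$$
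Over the entire walk, the last terms telescope to a loss of at most $\tau$.

Group the pieces into blocks according to their stage and the value of $\lfloor\log_2m\rfloor$ when they start. Both indices are monotone, so there are at most $J+\log_2K\le2J$ blocks.

Suppose a block starts with class $W$, rank $m$ and density $\lambda$. The relevant pieces have total size at most $\gamma\bar x(W)\le2\gamma\lambda m$, and each has $m_0>m/2$. So their terms $a/m_0$ sum to at most $4\gamma\lambda$.

The initial density is at least $1$. Hence the density is always at least $(1-4\gamma)^{2J}-\tau\ge1/2$. ∎

### 4.2 Progress in one stage

Call a class *unsettled* if $\nu_W\ge1/4$ and $\sigma_W\le\tau\sqrt{\nu_W}$. Otherwise call it *settled*.

**Lemma 13.** *Suppose $W_0$ is unsettled at the start of a stage, with minority $\nu$. At the end of the stage, its descendants have expected total minority at most $0.9\nu$.*

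*Proof.* Let $\sigma_0$ be the initial slack of $W_0$, so $\sigma_0\le\tau\sqrt\nu\le2\tau\nu$. Let $S$ be whichever of $W_0\cap B$ and $W_0\setminus B$ has $\bar x(S)=\nu$.

For a descendant $W$, put $\beta_W=r_W(W\cap B)/m_W$. Let $\alpha_W=\beta_W$ if $S=W_0\cap B$, and $\alpha_W=1-\beta_W$ otherwise. In both cases
$$|\alpha_Wx(W)-x(W\cap S)|=\sigma_W.\tag{7}$$
Since $\bar x(W_0)\ge2\nu$, this gives $\alpha_{W_0}<3/4$.

*Retired classes.* Initially $W_0$ is *open*. When an open class splits, a part $W$ with $\alpha_W\ge3/4$ is *retired*, and any other part is open. At retirement we record $\phi_W=x(W\cap S)$ and $\sigma_W$. By (7), $\frac34x(W)\le\phi_W+\sigma_W$ at that moment. By Lemma 12, $x(W)\ge1/2$. Hence
$$x(W\setminus S)\le\tfrac13\phi_W+\tfrac43\sigma_W,\qquad \phi_W+\sigma_W\ge\tfrac38.\tag{8}$$

Let $\Phi$ be the sum of the recorded values $\phi_W$. Then $\Phi$ plus the mass of $S$ in open classes is a martingale with mean $\nu$. Let $\sigma$ be the sum of the recorded slacks and the current slacks of the open classes. It is a nonnegative supermartingale starting at $\sigma_0$.

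By (8), the expected number of retired classes is at most $\frac83(\nu+\sigma_0)\le3\nu$. The descendants of a retired class have expected total minority at most its mass outside $S$ at retirement. An open class has minority at most its mass in $S$. So the expected final minority is at most
$$(\nu-\mathbb E\Phi)+\tfrac13\mathbb E\Phi+\tfrac43\sigma_0.\tag{9}$$

Let $\mathcal E$ be the event that, at the end of the stage, the elements of $S$ in open classes have $\bar x$-mass at least $\nu/2$. If $\mathcal E$ fails, then $\Phi\ge(1-\gamma)\nu/2$. It suffices to show $\Pr[\mathcal E]\le1/2$. Then $\mathbb E\Phi\ge0.24\nu$, and (9) is at most $0.9\nu$.

Put $\Sigma=4\tau\sqrt\nu$, and let $\mathcal F$ be the event that $\sigma$ never exceeds $\Sigma$. The maximal inequality gives $\Pr[\mathcal F]\ge3/4$. Call a move *counted* if its element is in $S$ and in an open class, and $\sigma$ has not yet exceeded $\Sigma$. Let $Z$ be the sum of the squared sizes of the counted moves. We bound $\mathbb EZ$ from both sides.

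*Upper bound.* A move of size $\xi$ for an element $e$ in an open class $W$ changes $\sigma$ by $(\beta_W-\mathbf 1[e\in B])\xi$. For $e\in S$, the coefficient has absolute value $1-\alpha_W>1/4$.

Stop $\sigma$ when it first exceeds $\Sigma$. It then stays at most $\Sigma'=\Sigma+\tau\le6\tau\sqrt\nu$. The function $\psi(z)=z(2\Sigma'-z)$ is nonnegative and increasing on $[0,\Sigma']$. Splits do not increase $\psi(\sigma)$. A move lowers its expectation by the expected squared change in $\sigma$. Thus
$$\mathbb EZ\le16\,\psi(\sigma_0)\le32\,\Sigma'\sigma_0\le192\,\tau^2\nu.$$

*Lower bound.* The counted moves of a piece form an initial segment of its moves. Call a piece counted if this segment is nonempty. Let $a$ be its size, and let $h'$ be its height at the end of the segment.

The quantity $h(\tau-h)$ plus the sum of the squared moves is a martingale. Therefore
$$\mathbb EZ=\mathbb E\sum_{\text{counted pieces}}\big(a(\tau-a)-h'(\tau-h')\big).$$
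Here $a(\tau-a)\ge a\tau/2$. The term $h'(\tau-h')$ is at most $\tau^2/4$. It vanishes unless the piece was interrupted by a retirement or by $\sigma$ first exceeding $\Sigma$. The expected number of interrupted pieces is at most $3\nu+1\le7\nu$.

On $\mathcal E\cap\mathcal F$, the counted pieces have total size at least $\gamma\nu/2$. Hence
$$\mathbb EZ\ge\Pr[\mathcal E\cap\mathcal F]\cdot\frac{\gamma\tau\nu}4-2\tau^2\nu.$$

The two bounds give $\Pr[\mathcal E\cap\mathcal F]\le776\,\tau/\gamma<1/4$. So $\Pr[\mathcal E]\le1/2$. ∎

### 4.3 Choosing the classes

*Select* a class at a checkpoint if it is settled there and its ancestors were unsettled at all earlier checkpoints. The selected classes are disjoint. Evaluate $x$, $\sigma_W$ and $\nu_W$ at the checkpoint of selection. By (6) and optional stopping,
$$\mathbb E\sum_{W\text{ selected}}\sigma_W\le\operatorname{exc}(B).\tag{10}$$

Consider the classes at checkpoint $j$ that lie in no class selected so far. By Lemma 13 and induction, their expected total minority is at most $0.9^j\cdot4K$. Each of them has minority at least $1/4$. So such a class exists at checkpoint $J$ with probability at most $16K\cdot0.9^J\le1/(3K)$. The expected $u$-mass outside the selected classes is therefore at most $1$.

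Let $\mathcal W_B$ consist of the selected classes with $x(W\cap B)\le x(W\setminus B)$. It can be computed from $B$ and the stored vectors.

For $W\in\mathcal W_B$ we claim that $\sqrt{\nu_W}\le\sigma_W/\tau$. If $\nu_W\ge1/4$, this holds because $W$ is settled. If $\nu_W=0$, it is trivial. If $0<\nu_W<1/4$, then $r_W(W\cap B)\ge1$, and Lemma 12 gives $\sigma_W\ge1/4$, which suffices. Since $u(W\cap B)\le2\nu_W$ and $1/\tau=O(\log K)$, inequality (10) gives (1).

Now let $W$ be selected but not in $\mathcal W_B$, so that $\nu_W=x(W\setminus B)$. If $\nu_W\ge1/4$, then
$$u(W\setminus B)\le\min\{2\nu_W,3K\}\le\sqrt{6K\nu_W}\le3\sqrt K\,\sigma_W/\tau.$$
If $\nu_W<1/4$, then Lemma 12 gives $x(W\cap B)>\lambda_W(m_W-1)$. Balance forces $r_W(W\cap B)=m_W$. Hence $\sigma_W=\nu_W$ and $u(W\setminus B)\le2\sigma_W$.

Summing these bounds with (10), and adding the mass outside the selected classes, gives (2). This proves Lemma 5. ∎
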